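# On the Smallest Predictors That Preserve a Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient graphical model of Li and Kim (2023) decides whether two nodes are joined by conditioning on a sufficient predictor in place of all the remaining variables. We determine how far this reduction can be pushed, for every graph and every pair of nonadjacent nodes. For a generic smooth positive density on a cube, a smooth sufficient predictor needs one dimension for each neighbor of the pair. If we ask only that the conditional independence survive, the smallest dimension is exactly $\min(s,c+1)$, where $s$ is the size of a smallest separator and $c$ is the number of common neighbors. There is one exception: when every other node is a neighbor of the pair, the answer is $s$. Thus appending one variable of pure noise to $p$ variables can lower the dimension from $(p-2)/2$ to 1. The upper bound holds for every smooth positive density, and its construction never hides an edge. For arbitrary measurable predictors with $K$ values, we show that the optimal order of the spurious dependence is $K^{-2/c}$.

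## 1. Introduction

In this paper we find the exact limit of the dimension reduction on which the sufficient graphical model rests. We construct predictors whose dimension can be far below that of any sufficient predictor, and we prove that generically no smooth predictor does better.

Let $X=(X^1,\ldots,X^p)$ be a random vector, and let $X^{-(i,j)}$ be $X$ without its $i$th and $j$th components. The graph of $X$ has node set $\Gamma=\{1,\ldots,p\}$ and omits the edge $(i,j)$ precisely when $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$. To avoid conditioning on $p-2$ variables, Li and Kim (2023) extract a function $U$ of $X^{-(i,j)}$ that is *sufficient*, meaning $(X^i,X^j)\perp\!\!\!\perp X^{-(i,j)}\mid U$. Their Theorem 1 then gives

$$X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}\iff X^i\perp\!\!\!\perp X^j\mid U. \tag{1}$$

The gain depends on the dimension of $U$. They take it to be 1 or 2 and leave its determination open. Later work has extended the method to random functions (Kim and Li, 2026) and sharpened the rate at which a sufficient predictor is estimated (Choi, Tang and Li, 2026).

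Sufficiency is known to be more than (1) requires. To preserve a missing edge it is enough that $U$ be sufficient for one of the two variables, as with the propensity score (Rosenbaum and Rubin, 1983). It is also enough to condition on a smallest separator. This recovers the graph if the distribution has no independences beyond those the graph implies (Castelo and Roverato, 2006; Malouche, 2009). D'Amour and Franks (2021) and Thams and Lundborg (2026) characterize harmless reductions by the vanishing of conditional covariances, and the former construct linear ones for Gaussian covariates. To our knowledge, the size of a smallest separator is the best dimension previously guaranteed for general distributions on a given graph, and no matching lower bound for nonlinear predictors was known.

We show that this guarantee can be improved by an arbitrarily large amount. The common neighbors of the pair must be retained, but all longer paths can be blocked together by one smooth scalar. Producing that scalar from $X$ requires a node adjacent to neither member of the pair. Without such a node, the separator is optimal.

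The scalar is a latent variable given which the conditioning variables are independent. Without regularity requirements such variables always exist, since one may encode the whole vector (Suppes and Zanotti, 1981; Holland and Rosenbaum, 1986). Their information cost is studied by Wyner (1975) and by Li and El Gamal (2017). Reweighting covariates to independence is a related device (Xu et al., 2022). Here the latent variable must have a smooth positive joint density with the data, and it must preserve both directions of (1).

Section 2 states the main theorem. Section 3 develops the construction and Section 4 the lower bound. Section 5 treats predictors with finitely many values. Sections 6 and 7 give examples and discussion. All proofs are in the Supplementary Material that follows.

## 2. Separating predictors

Call a density on a closed unit cube *regular* if it is positive and $C^\infty$ up to the boundary. For a graph $\mathcal G=(\Gamma,\mathcal E)$ with $p\ge3$, let $\mathcal P(\mathcal G)$ be the set of regular densities $f$ on $[0,1]^p$ whose graph is contained in $\mathcal G$. Equivalently, $\partial_k\partial_l\log f=0$ for all distinct nonadjacent $k,l$. By the Hammersley–Clifford theorem (Lauritzen, 1996), these are the products of positive smooth functions on the cliques of $\mathcal G$, and for them separation in $\mathcal G$ implies conditional independence.

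Give $\mathcal P(\mathcal G)$ the $C^\infty$ topology. The map $f\mapsto\log f-\int\log f$ identifies it with a closed subspace of a Fréchet space, so Baire's theorem applies. A property is *generic* if it holds on a countable intersection of dense open sets. For example, a generic $f$ has graph exactly $\mathcal G$.

Fix nonadjacent nodes $i,j$ with neighborhoods $N_i,N_j$, and put

$$C=N_i\cap N_j,\qquad I=N_i\setminus C,\qquad J=N_j\setminus C,\qquad c=|C|.$$

A *separator* is a subset of $\Gamma\setminus\{i,j\}$ that meets every path from $i$ to $j$. Let $s$ be the smallest size of a separator, so that $c\le s\le\min(|N_i|,|N_j|)$. A node outside $\{i,j\}\cup N_i\cup N_j$ is called *spare*.

Write $Z=X^{-(i,j)}$ and let $q$ be its density. The conditional density of $(X^i,X^j)$ given $Z$ has the form

$$f(a,b\mid z)=f_i(a\mid z^{N_i})\,f_j(b\mid z^{N_j}). \tag{2}$$

**Definition 1.** A *predictor of dimension $d$* is $U=u(Z)$, where $u:[0,1]^{p-2}\to\mathbb R^d$ is continuously differentiable. Dimension 0 means a constant. The predictor is *separating* if $X^i\perp\!\!\!\perp X^j\mid U$.

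Some regularity is needed for dimension to have a meaning, because a Borel map can encode $Z$ in one number. The definition covers all predictors in the Gaussian reproducing kernel Hilbert spaces used by Li and Kim.

**Theorem 2.** *Let*

$$\tau_{ij}=\begin{cases}\min(s,\,c+1)&\text{if there is a spare node},\\ s&\text{otherwise}.\end{cases}$$

*(i) For every $f\in\mathcal P(\mathcal G)$ there is a $C^\infty$ separating predictor $U$ of dimension $\tau_{ij}$ such that $(X^i,X^j,U)$ has a regular density.*

*(ii) For generic $f\in\mathcal P(\mathcal G)$, every separating predictor has dimension at least $\tau_{ij}$.*

*(iii) For generic $f\in\mathcal P(\mathcal G)$, the smallest dimension of a sufficient predictor is $|N_i\cup N_j|$.*

The last clause of (i) says that the reduced problem belongs to the same smoothness class as the original one.

## 3. Construction: population-level development

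### 3.1 Step 1: Decoupling the conditioning variables

We first represent an arbitrary regular density exactly as a mixture of product densities.

**Theorem 3.** *Let $q$ be a regular density on $[0,1]^m$.*

*(i) There are positive smooth functions $h_1,\ldots,h_m$ on $[0,1]^2$ such that*

$$q(z)=\int_0^1h(z,t)\,dt,\qquad h(z,t)=\prod_{k=1}^mh_k(z^k,t).$$

*(ii) There are product densities $q_n$ and weights $w_n\ge0$ such that $q=\sum_nw_nq_n$ and $w_n=O(n^{-L})$ for every $L$.*

Given $X$, draw $T$ from the density $h(Z,\cdot)/q(Z)$. The components of $Z$ are then independent given the scalar $T$, and $(X,T)$ has a regular density.

### 3.2 Step 2: An equivalence without sufficiency

By (2), once the components of $Z$ are independent, only $X^C$ can transmit dependence between $X^i$ and $X^j$. This gives the forward direction of (1). The reverse direction could fail if a true dependence were averaged away, and we choose $h$ to prevent this. In the next theorem the pair $(i,j)$ may or may not be an edge.

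**Theorem 4.** *The function $h$ can be chosen, depending on $q$ alone, so that the following statements hold for every regular density of $X$ under which $X^{-(i,j)}$ has density $q$, and for every $S\subseteq\Gamma\setminus\{i,j\}$.*

*(i) If $X^i\perp\!\!\!\perp X^j\mid(X^S,T)$, then $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$.*

*(ii) The converse holds if $S$ contains the common neighbors of $i$ and $j$ in the graph of $X$.*

Write $T^{ij}$ for this variable. It requires no knowledge of the graph, so we obtain the following criterion.

**Corollary 5.** *Suppose $X$ has a regular density, and nonadjacent nodes in its graph have at most $c_0$ common neighbors. Then $(i,j)$ is not an edge if and only if $X^i\perp\!\!\!\perp X^j\mid(X^S,T^{ij})$ for some $S\subseteq\Gamma\setminus\{i,j\}$ with $|S|\le c_0$.*

Unlike criteria based on small separators, this one needs no faithfulness assumption. The variable $T^{ij}$ is randomized. For Theorem 2(i), we use a spare node as the source of randomness, which makes $T$ a smooth function of $Z$.

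## 4. Lower bound theory

### 4.1 Overview

For any Borel function $U$ of $Z$ and bounded $\alpha,\beta$, equation (2) gives the familiar identity

$$\operatorname{cov}\{\alpha(X^i),\beta(X^j)\mid U\}=\operatorname{cov}\{E[\alpha(X^i)\mid Z],\,E[\beta(X^j)\mid Z]\mid U\}. \tag{3}$$

Generically the regression functions on the right are so rich that a separating predictor must make $X^{N_i}$ and $X^{N_j}$ conditionally independent. Both vectors contain $X^C$, so $U$ must determine $X^C$.

When there is no spare node, the level sets of $u$ must also be locally Cartesian products, as in smooth communication problems (Abelson, 1980). It does not follow that $q$ factorizes on them, because the conditional density contains a Jacobian that need not factorize. The same obstruction occurs in nonlinear feedback models (Spirtes, 1995). We show that the Jacobian has bounded rank as a kernel, whereas $1/q$ generically has larger rank on any product set along which both ends of an edge vary.

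### 4.2 Generic densities

**Lemma 6.** *For each $L$, the following holds on a dense subset of $\mathcal P(\mathcal G)$. For both $k=i$ and $k=j$, every polynomial of degree at most $L$ in $X^{N_k}$ equals $E[\alpha(X^k)\mid Z]$ for some polynomial $\alpha$.*

**Lemma 7.** *A generic $f\in\mathcal P(\mathcal G)$ has the following properties.*

*(G1) For $k=i,j$, the functions $E[\alpha(X^k)\mid Z=\cdot\,]$, with $\alpha$ continuous, are uniformly dense in the continuous functions of $z^{N_k}$.*

*(G2) If $s>c$, then $X^i$ and $X^j$ are dependent given $X^C$.*

*(G3) Suppose there is no spare node, and put $R=2^p$ and $n=p+2R+1$. Let $(k,l)$ be an edge with $k\in I$ and $l\in J$. Let $\xi_1,\ldots,\xi_n\in[0,1]^I$ have distinct $k$th coordinates, and let $\eta_1,\ldots,\eta_n\in[0,1]^J$ have distinct $l$th coordinates. Then, for every $z^C$, the matrix $\{1/q(z^C,\xi_\mu,\eta_\nu)\}_{\mu,\nu=1}^n$ has rank greater than $R$.*

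### 4.3 Rigidity of separating predictors

**Theorem 8.** *Suppose $f$ satisfies (G1)–(G3), and let $U$ be a predictor of dimension $d$.*

*(i) If $U$ is sufficient, then $d\ge|N_i\cup N_j|$.*

*(ii) If $U$ is separating, then $X^C$ is almost surely a function of $U$, and $d\ge\min(s,c+1)$.*

*(iii) If $U$ is separating and there is no spare node, then $d\ge s$. Moreover, near each point of a dense open set, the coordinates of some separator are constant on the level set of $u$ through that point.*

Since $X^{N_i\cup N_j}$ is sufficient by (2), Lemma 7 and Theorem 8 give parts (ii) and (iii) of Theorem 2.

## 5. Optimal rates of stratification

The common neighbors still govern the problem when we drop both smoothness of the predictor and exact independence. Measure the spurious dependence left by $U$ by

$$\Delta(U)=E\iint\big|f(a,b\mid U)-f(a\mid U)f(b\mid U)\big|\,da\,db.$$

Let $\Delta_K(f)$ be its infimum over all Borel functions of $Z$ with at most $K$ values. This is a form of the subclassification problem of Cochran (1968). Dividing a smallest separator into equal cubes gives the bound $O(K^{-2/s})$. The optimal exponent has $c$ in place of $s$, with or without a spare node.

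**Theorem 9.** *(i) Let $f\in\mathcal P(\mathcal G)$. If $c\ge1$, then $\Delta_K(f)=O(K^{-2/c})$. If $c=0$, then $\Delta_K(f)=O(K^{-L})$ for every $L$.*

*(ii) Let $c\ge1$. Then $\Delta_K(f)\asymp K^{-2/c}$ for a dense set of $f$. For generic $f$, the exponent $2/c$ in (i) cannot be increased.*

## 6. Examples

The table compares the three dimensions for generic densities, with $r\ge3$. In the first four rows, the graph consists of $r$ internally disjoint paths from $i$ to $j$.

| Graph | Sufficient predictor | Smallest separator | Optimum $\tau_{ij}$ |
|---|---|---|---|
| Paths of length 2 | $r$ | $r$ | $r$ |
| Paths of length 3 | $2r$ | $r$ | $r$ |
| Paths of length 3, plus an isolated node | $2r$ | $r$ | $1$ |
| Paths of length at least 4 | $2r$ | $r$ | $1$ |
| Hypercube $\{0,1\}^r$, pair at distance 2 | $2r-2$ | $r$ | $3$ |

The second and third rows differ only by a variable independent of all the others.

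If the maximum degree is less than $(p-2)/2$, every pair has a spare node. If, in addition, the graph has no cycle of length four, then two dimensions preserve each missing edge, however large the degrees are. In the other direction, suppose a nonadjacent pair has three common neighbors, or has two together with a connecting path that avoids them. Then, for generic $f$, every predictor of dimension at most 2 creates a false edge.

## 7. Discussion

Theorem 2 identifies the graphs on which a reduction to one or two dimensions can be exact for all regular densities. This class is much larger than sufficiency allows, and reaching it requires predictors that discard information about $(X^i,X^j)$.

The results are at the population level. The variable $T$ is built from the law of $X^{-(i,j)}$, and we do not give an estimator of it. It need not lie in a Gaussian reproducing kernel Hilbert space. Its constants can also be large. Data processing for mutual information gives

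$$\mathrm{MI}(X^I;X^J)\le \mathrm{MI}(Z;T)\le\log\sup_{z,t}\{h(z,t)/q(z)\},$$

and the left side can be of order $r$ in the third row of the table. Thus the degrees disappear from the dimension and from the exponent in Theorem 9, but they can remain in the constants.

Compact support and smoothness serve to make $T$ regular. The equivalence in Theorem 4 holds more widely if a countably valued $T$ is accepted. Suppose $q$ and the conditional densities given $Z$ are positive and continuous on Euclidean space. In the spirit of Li and El Gamal (2017), let $g_n(z)$ be $1-2^{-n}$ times the infimum of $q$ over the dyadic cube of side $2^{-n}$ containing $z$. The increments $g_n-g_{n-1}$ express $q$ as a mixture of uniform laws on dyadic cubes, each with positive weight. Take $T$ to be the cube. Then the components of $Z$ are independent given $T$, and Theorem 4(i) follows by shrinking the cubes to a point.

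## Supplementary Material

### S1. Proof of Theorem 3

Write $\|\cdot\|_r$ for the $C^r$ norm. We use three elementary facts.

First, every smooth $g$ on $[0,1]^m$ has an expansion

$$g(z)=\sum_{n\ge1}\gamma_n\prod_{k=1}^m\phi_{nk}(z^k),\qquad 0\le\gamma_n\le M_L\|g\|_{mL}\,n^{-L},\qquad\|\phi_{nk}^{(e)}\|_\infty\le(2n^2)^e, \tag{4}$$

for all integers $L,e\ge0$, where $M_L$ depends only on $m$ and $L$. To see this, substitute $z^k=(1+\cos\theta_k)/2$ and take the cosine series. Order the frequency vectors $\nu(n)$ by their largest entry, so that $|\nu(n)|_\infty\le n\le(1+|\nu(n)|_\infty)^m$. Integration by parts bounds the coefficients. Up to sign, the $\phi_{nk}$ are Chebyshev polynomials of degree at most $n$, and Markov's polynomial inequality bounds their derivatives.

Second, let $\Sigma=\{\sigma\in\{-1,1\}^m:\prod_k\sigma_k=1\}$. Then

$$\sum_{\sigma\in\Sigma}\prod_{k\in A}\sigma_k=0\quad\text{for every nonempty proper subset }A\text{ of }\{1,\ldots,m\}. \tag{5}$$

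Third, the tensor-product Bernstein polynomials of a nonnegative smooth function are finite sums of products of nonnegative univariate functions. They converge to that function in every $C^r$ norm.

*Part (i).* A *loop* of length $\ell>0$ is a function $H(z,t)=\prod_kH_k(z^k,t)$, where each $H_k$ is positive and smooth on $[0,1]\times\mathbb R$ and equals 1 for $t\notin(0,\ell)$. Let $\mathcal K$ be the set of all integrals $\int_0^\ell H(\cdot,t)\,dt$ of loops. Concatenating loops and rescaling time show that $\mathcal K$ is closed under addition and under multiplication by positive numbers. We prove that

$$\text{every positive smooth function on }[0,1]^m\text{ belongs to }\mathcal K. \tag{6}$$

Part (i) then follows with $h(z,t)=\ell H(z,\ell t)$.

We first find $\delta>0$ such that $1+g\in\mathcal K$ for every smooth $g$ with $\|g\|_{2m}<\delta$. Let $\{\beta_\sigma:\sigma\in\Sigma\}$ be translates of one nonzero smooth function with values in $[0,1]$, with disjoint compact supports in $(0,1)$. Put $b_k=\sum_\sigma\sigma_k\beta_\sigma$. By (5), $\int\prod_{k\in A}b_k=0$ for nonempty proper $A$, while $b_*=\int\prod_{k=1}^mb_k>0$.

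Put $t_n=1/n$, $\ell_n=t_n-t_{n+1}$ and $a_n=\{\gamma_n/(b_*\ell_n)\}^{1/m}$. Define

$$H_k(z^k,t)=1+a_n\,\phi_{nk}(z^k)\,b_k\{(t-t_{n+1})/\ell_n\},\qquad t\in[t_{n+1},t_n],$$

and $H_k=1$ for $t\notin(0,1)$. By (4) with $L=2$, all $a_n$ are at most $1/2$ when $\delta$ is small. Hence $H_k>0$.

On the $n$th interval, each partial derivative of $H_k-1$ is bounded by $a_n$ times a polynomial in $n$. By (4), this is $O(t^L)$ for every $L$, so $H_k$ is smooth across $t=0$. Expanding the product gives

$$\int_{t_{n+1}}^{t_n}H(z,t)\,dt=\ell_n+\gamma_n\prod_k\phi_{nk}(z^k).$$

Summing over $n$ shows that $1+g\in\mathcal K$.

Next, a product $\prod_kg_k(z^k)$ of positive smooth functions lies in the $C^{2m}$ closure of $\mathcal K$. Indeed, take $H_k=1+\chi(t)(g_k-1)$, where $0\le\chi\le1$ is smooth, supported in $(0,1)$, and equal to 1 on most of that interval. The closure therefore contains all products of nonnegative smooth functions. By Bernstein approximation, it contains all nonnegative smooth functions.

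Finally, let $q$ be any positive smooth function and put $\epsilon=\min q$. Choose $q_*\in\mathcal K$ with $\|q-\epsilon-q_*\|_{2m}<\epsilon\delta$. Then

$$q=q_*+\epsilon(1+g),\qquad\|g\|_{2m}<\delta, \tag{7}$$

which proves (6).

*Part (ii).* In (7), take $q_*$ instead to be a Bernstein polynomial of $q-\epsilon$, and take $\delta$ so small that $\sum_n\gamma_n\le1$. By (5),

$$1+g=\Big(1-\sum_n\gamma_n\Big)+\sum_n2^{1-m}\gamma_n\sum_{\sigma\in\Sigma}\prod_k\{1+\sigma_k\phi_{nk}(z^k)\}.$$

Every term is a product of nonnegative functions. Normalize the nonzero terms and list them in order, after the finitely many terms of $q_*$. The decay of the weights follows from (4). ∎

### S2. Proofs of Theorem 4 and Theorem 2(i)

*Choice of $h$.* Let $m=p-2$, and enumerate all $m$-tuples $(\psi_{n1},\ldots,\psi_{nm})$ of univariate polynomials with rational coefficients. Let $\rho:\mathbb R\to\mathbb R^m$ be a smooth curve, supported in $(0,1)$, that visits every point of $\{0,1,2\}^m$. Define

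$$H_k^0(z^k,t)=1+\epsilon_n\,\psi_{nk}(z^k)\,\rho_k\{(t-t_{n+1})/\ell_n\},\qquad t\in[t_{n+1},t_n].$$

Choose $\epsilon_n>0$ so small that each $H_k^0-1$ has $C^n$ norm at most $2^{-n}$ on this interval. Then $H^0$ is a loop of length 1.

For small $\epsilon>0$, the function $q-\epsilon\int_0^1H^0dt$ is positive, so by (6) it is the integral of a loop. Concatenate that loop with $H^0$ rescaled to length $\epsilon$. The result is a loop $H$, of some length $\ell$, with integral $q$. Put $h(z,t)=\ell H(z,\ell t)$.

*Theorem 4(i).* Fix $a,b,z^S$, and let $v$ and $\tilde v$ denote values of the remaining components of $Z$. Put

$$D(v,\tilde v)=f(a,b\mid z^S,v)-f(a\mid z^S,v)\,f(b\mid z^S,\tilde v).$$

For a tuple $g=(g_k)_{k\notin S}$ of continuous functions, put

$$\Phi(g)=\iint D(v,\tilde v)\prod_{k\notin S}g_k(v^k)\,g_k(\tilde v^k)\,dv\,d\tilde v.$$

Given $Z^S=z^S$ and $T=t$, the density of $v$ is proportional to $\prod_{k\notin S}H_k(v^k,\ell t)$. The assumed independence and continuity therefore give $\Phi(\{H_k(\cdot,t)\}_k)=0$ for all $t\in[0,\ell]$.

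For each $n$, the map $\lambda\mapsto\Phi(\{1+\lambda_k\psi_{nk}\}_k)$ is a polynomial of degree at most 2 in each $\lambda_k$. It vanishes whenever all $\lambda_k\in\{0,\epsilon_n,2\epsilon_n\}$, so it vanishes identically. Taking all $\lambda_k=1$ shows that $\Phi$ vanishes on all tuples of rational polynomials, and hence on all continuous tuples. Now let the $g_k$ be probability densities concentrating at $v^k$. This gives $D(v,v)=0$ for every $v$, which is the claim.

*Theorem 4(ii).* If $(i,j)$ is not an edge, then $(X^i,X^j,Z,T)$ has density $f_if_jh$ by (2). Given $(X^S,T)$, the remaining components of $Z$ are independent. The sets $N_i\setminus S$ and $N_j\setminus S$ are disjoint, so the conditional average of $f_if_j$ factorizes.

*Theorem 2(i).* If $\tau_{ij}=s$, take $U=X^S$ for a smallest separator $S$. Otherwise $\tau_{ij}=c+1$ and there is a spare node $k$. Let $Z'$ be $Z$ without $X^k$, and apply Theorem 3(i) to the density of $Z'$.

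Let $\Psi_1(\cdot\mid z')$ be the conditional distribution function of $X^k$ given $Z'=z'$. Let $\Psi_2(\cdot\mid z')$ be that of the last coordinate under $h$. Both are jointly smooth, with positive derivative in the first argument. By the implicit function theorem,

$$T=\Psi_2^{-1}\{\Psi_1(X^k\mid Z')\mid Z'\}$$

is a smooth function of $Z$, and $(Z',T)$ has density $h$. Since (2) does not involve $z^k$, the vector $(X^i,X^j,Z',T)$ has the regular density $f_if_jh$. As in the proof of Theorem 4(ii), $U=(X^C,T)$ is separating. Marginals of regular densities are regular, which completes the proof. ∎

### S3. Proofs of Lemmas 6 and 7

*Lemma 6.* Approximating each clique factor by a positive polynomial shows that polynomial densities are dense in $\mathcal P(\mathcal G)$. Let $f$ be one, of degree at most $D$ in $x^i$. List the elements of $N_i$, each $L$ times, as $k_1,\ldots,k_n$.

Let $Q_r$ be the Legendre polynomial on $[0,1]$ of degree $2^{r-1}(D+1)$. For $A\subseteq\{1,\ldots,n\}$, put $Q_A=\prod_{r\in A}Q_r$. The polynomials $x^eQ_A(x)$, with $0\le e\le D$, have distinct degrees and so are linearly independent. If $A\ne\emptyset$, they integrate to zero, because the highest Legendre factor has larger degree than all the other factors together.

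It follows that, for small $\epsilon>0$,

$$f_\epsilon(x)=f(x)\prod_{r=1}^n\{1+\epsilon\,Q_r(x^i)\,x^{k_r}\}$$

belongs to $\mathcal P(\mathcal G)$ and gives $X^{-i}$ the same marginal as $f$. By linear independence, for each $A$ there is a polynomial $\alpha$ with

$$\int_0^1\alpha(x)\,x^eQ_{A'}(x)\,dx=\epsilon^{-|A|}\,1(A'=A)\int_0^1x^e\,dx$$

for all $A'$ and all $e\le D$. Expanding the product gives $E[\alpha(X^i)\mid X^{-i}]=\prod_{r\in A}X^{k_r}$ under $f_\epsilon$. These products are functions of $Z$ and include every required monomial.

Now repeat the construction at $j$, starting from the polynomial $f_\epsilon$. The new factor does not involve $x^i$, so it leaves the conditional law of $X^i$ given $X^{-i}$ unchanged. Both perturbations can be made arbitrarily small. ∎

*Lemma 7, (G1).* Fix a monomial in $z^{N_k}$ and an integer $n$. The densities for which some $E[\alpha(X^k)\mid Z=\cdot\,]$ is at uniform distance less than $1/n$ from the monomial form an open set. This set is dense by Lemma 6. Intersect over all monomials and all $n$.

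*(G2).* The property is open. If $s>c$, there is a path $i=k_0,\ldots,k_r=j$ that avoids $C$. Consider the density

$$f_1(x)=\prod_{e=1}^r\Big\{1+\tfrac12(2x^{k_{e-1}}-1)(2x^{k_e}-1)\Big\}\in\mathcal P(\mathcal G).$$

Under $f_1$, the vector $X^C$ is independent of $(X^i,X^j)$, and $\operatorname{cov}(2X^i,2X^j)=2^{-r}3^{-r-1}\ne0$. Hence

$$f_1(a,b\mid z^C)-f_1(a\mid z^C)f_1(b\mid z^C)\ne0$$

at some point. Given $f$, evaluate this difference at the same point for the density proportional to $f^{1-\lambda}f_1^\lambda$. It is real analytic in $\lambda\in\mathbb R$ and nonzero at $\lambda=1$. It is therefore nonzero for arbitrarily small $\lambda$, which proves density.

*(G3).* Fix the edge $(k,l)$. Restrict attention to configurations whose $k$th coordinates, and whose $l$th coordinates, are at least $1/M$ apart. These form a compact set, so the restricted property is open. It suffices to show that the unrestricted property holds on a dense set, and then to intersect over $M$ and the edges.

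Let $\theta(x^k,x^l)$ be a polynomial of degree less than $n$ in each variable. Such polynomials form a space of dimension $n^2$. The density proportional to $fe^\theta$ belongs to $\mathcal P(\mathcal G)$, and its $Z$-marginal is proportional to $qe^\theta$.

Suppose it violates (G3) at this edge. Then there are a configuration and $n\times R$ matrices $A,B$, with $AB^\top$ entrywise positive, such that

$$\theta(\xi_\mu^k,\eta_\nu^l)=-\log q(z^C,\xi_\mu,\eta_\nu)-\log(AB^\top)_{\mu\nu}\qquad\text{for all }\mu,\nu.$$

By Lagrange interpolation, this determines $\theta$ as a smooth function of the configuration and of $A,B$. These have at most $np+2nR<n^2$ real parameters. The violating polynomials therefore form a Lebesgue null set, and there are arbitrarily small $\theta$ outside it. ∎

### S4. Proof of Theorem 8

*Local coordinates.* Let $\Omega$ be the set of interior points near which the Jacobian matrix $\nabla u$ has constant rank. It is open. It is also dense, because in any open set a point of maximal rank belongs to $\Omega$.

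Fix $z_0\in\Omega$, with rank $r\le d$. Choose a vector $y$ of $r$ components of $u$, and a set $\Lambda$ of $r$ coordinates, such that $\partial y/\partial z^\Lambda$ is invertible at $z_0$. Let $F$ be the set of remaining coordinates. The map $z\mapsto(y,z^F)$ is a $C^1$ diffeomorphism from a small neighborhood $O$ of $z_0$ onto an open box. Write $z=\zeta(y,z^F)$ for its inverse. Because the rank is constant, $u$ is a function of $y$ on $O$.

Suppose $X^S$ is almost surely a Borel function of $U$. Then $\zeta^S$ agrees almost everywhere with a function of $y$. By Fubini's theorem and continuity,

$$\zeta^S\text{ does not depend on }z^F,\qquad\text{so that }S\subseteq\Lambda\text{ and }d\ge|S|. \tag{8}$$

*Part (i).* Sufficiency makes every $E[\alpha(X^i)\mid Z]$ and $E[\beta(X^j)\mid Z]$ almost surely a function of $U$. By (G1), the same holds for $X^{N_i\cup N_j}$. Apply (8).

*Part (ii).* By (3) and (G1),

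$$X^{N_i}\perp\!\!\!\perp X^{N_j}\mid U. \tag{9}$$

In particular, $\operatorname{var}(X^k\mid U)=0$ for $k\in C$. Thus (8) applies with $S=C$, and $d\ge c$.

Suppose $d=c$. Then $r=c$ at every point of $\Omega$. The kernel of $\nabla u$ is spanned by the columns of $\partial\zeta/\partial z^F$. By (8) it lies in $\{v:v^C=0\}$, and by counting dimensions it equals this space. Hence $\partial u/\partial z^k=0$ for $k\notin C$ on $\Omega$, and by continuity everywhere. Now $U$ and $X^C$ are functions of each other, so $X^i\perp\!\!\!\perp X^j\mid X^C$. By (G2), $s=c$. This proves (ii).

*Part (iii).* Here $Z=(X^C,X^I,X^J)$. Choose an open box $B$ with $z_0\in B\subseteq O$. The event $\{Z\in B\}$ is the intersection of an event about $X^{N_i}$ and an event about $X^{N_j}$. Therefore (9) remains true after conditioning on it, and we work under this conditional law. Under it, $U$ and $Y=y(Z)$ determine each other.

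By (8), $F\cap C=\emptyset$. Write $V=X^{F\cap I}$ and $W=X^{F\cap J}$. On the image of $B$, the density of $(Y,V,W)$ is proportional to the positive continuous function

$$\pi(y,v,w)=q\{\zeta(y,v,w)\}\,\big|\det\partial\zeta^\Lambda/\partial y\big|.$$

Choose an open box $B'$ in this image that contains the image $(y_0,v_0,w_0)$ of $z_0$.

Since $V$ is a subvector of $X^I$, relation (9) implies $X^I\perp\!\!\!\perp W\mid(Y,V)$. Consequently

$$X^I=E(X^I\mid Y,V,W)=E(X^I\mid Y,V)\quad\text{almost surely}.$$

By Fubini's theorem and continuity, $\zeta^I$ does not depend on $w$ on $B'$. By symmetry and (8),

$$\zeta(y,v,w)=\big(\zeta^C(y),\ \zeta^I(y,v),\ \zeta^J(y,w)\big)\quad\text{on }B'. \tag{10}$$

Relation (9) also gives $V\perp\!\!\!\perp W\mid Y$. Thus

$$\pi(y,v,w)\,\pi(y,v',w')=\pi(y,v,w')\,\pi(y,v',w)$$

almost everywhere, and by continuity for all arguments in $B'$. Hence $\pi(y_0,v,w)=\pi_1(v)\pi_2(w)$ with positive factors.

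Fix $y=y_0$. By (10), each row of $\partial\zeta^\Lambda/\partial y$ depends on $v$ alone or on $w$ alone. Laplace expansion writes the determinant as a sum of at most $2^r$ products of a function of $v$ and a function of $w$. Its sign is constant on $B'$. Therefore

$$\frac1{q\{\zeta^C(y_0),\zeta^I(y_0,v),\zeta^J(y_0,w)\}}=\frac{|\det\partial\zeta^\Lambda/\partial y|}{\pi_1(v)\,\pi_2(w)} \tag{11}$$

is a sum of at most $2^p$ such products.

Let $S$ be the set of coordinates $k$ for which $\zeta^k(y_0,\cdot,\cdot)$ is constant on this slice of $B'$. Then $C\subseteq S\subseteq\Lambda$. Suppose an edge $(k,l)$ with $k\in I$ and $l\in J$ had neither end in $S$. Then $\zeta^k(y_0,\cdot)$ and $\zeta^l(y_0,\cdot)$ would be nonconstant continuous functions on boxes, and each would take infinitely many values. Equation (11) would then contradict (G3).

So $S$ meets every edge between $I$ and $J$. As there is no spare node, every path from $i$ to $j$ either meets $C$ or uses such an edge. Hence $S$ is a separator, and $d\ge|\Lambda|\ge|S|\ge s$. ∎

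### S5. Proof of Theorem 9

*Part (i).* We begin with randomized strata. Using Theorem 3(ii), draw an index $T$ with $P(T=n\mid X)=w_nq_n(Z)/q(Z)$.

If $c=0$, take $U=\min(T,K)$. On each stratum but the last, $X^i$ and $X^j$ are independent. Hence $\Delta(U)\le2\sum_{n\ge K}w_n=O(K^{-L})$ for every $L$.

Now let $c\ge1$ and $K\ge4$. For $n\le\sqrt K/2$, divide $[0,1]^C$ into $M_n^c$ equal cubes, where $M_n=\lfloor\{K/(4n^2)\}^{1/c}\rfloor\ge1$. When $T=n$, let $U$ record $n$ and the cube containing $X^C$. Merge all larger values of $T$ into one stratum. The number of strata is at most $1+\sum_nK/(4n^2)\le K$.

On an unmerged stratum the components of $Z$ are independent. Let $\bar f_i$ and $\bar f_j$ be the averages of $f_i$ and $f_j$ over $X^I$ and $X^J$ under $q_n$. Then

$$f(a,b\mid U)-f(a\mid U)f(b\mid U)=\operatorname{cov}\{\bar f_i(a\mid X^C),\,\bar f_j(b\mid X^C)\mid U\}.$$

Both averages are Lipschitz in $x^C$, with a constant depending only on $f$. The covariance is therefore $O(M_n^{-2})$, uniformly in $a,b$ and the stratum. For a constant $M$,

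$$\Delta(U)\le M\sum_nw_n(n^2/K)^{2/c}+2\sum_{n>\sqrt K/2}w_n=O(K^{-2/c}).$$

We remove the randomization by an approximate version of the device of Dvoretzky, Wald and Wolfowitz (1951). Put $\varphi_k(z)=P(U=k\mid Z=z)$ and $\langle\varphi,g\rangle=\int\varphi gq$. Summing over strata of positive probability,

$$\Delta(U)=\sum_k\iint\left|\langle\varphi_k,f_if_j\rangle-\frac{\langle\varphi_k,f_i\rangle\langle\varphi_k,f_j\rangle}{\langle\varphi_k,1\rangle}\right|da\,db.$$

Partition the range of $Z$ into small cells. Since $Z$ has a density, each cell can be split into Borel pieces of probabilities $\int_{\rm cell}\varphi_kq$. Assign the $k$th piece to stratum $k$. This nonrandom rule preserves each $\langle\varphi_k,1\rangle$. By uniform continuity, its other brackets converge to those of $U$, uniformly in $(a,b)$, as the cells shrink. Hence $\Delta_K(f)\le\Delta(U)$.

*Part (ii).* Take $f$ in the dense set of Lemma 6 with $L=1$. For $k\in C$, there are polynomials $\alpha_k,\beta_k$ with

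$$E[\alpha_k(X^i)\mid Z]=E[\beta_k(X^j)\mid Z]=X^k.$$

By (3), every $U$ with at most $K$ values satisfies

$$E\|X^C-E(X^C\mid U)\|^2=\sum_{k\in C}E\operatorname{cov}\{\alpha_k(X^i),\beta_k(X^j)\mid U\}\le\Delta(U)\sum_{k\in C}\|\alpha_k\|_\infty\|\beta_k\|_\infty.$$

The density of $X^C$ is bounded. So, for some $\epsilon>0$ independent of $K$, any $K$ balls of radius $\epsilon K^{-1/c}$ have total probability at most $1/2$. Since $E(X^C\mid U)$ takes at most $K$ values, the left side is at least $\epsilon^2K^{-2/c}/2$. Together with (i), this gives $\Delta_K(f)\asymp K^{-2/c}$.

Finally, changing $\log f$ by at most $\delta$ changes all stratum probabilities and conditional densities by factors between $e^{-2\delta}$ and $e^{2\delta}$. It therefore changes $\Delta(U)$ by $O(\delta)$ as $\delta\to0$, uniformly in $U$, so $\Delta_K$ is continuous. For each $n\ge2$, the set

$$\{f:\ \Delta_K(f)>K^{-2/c}/\log K\text{ for some }K\ge n\}$$

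is thus open, and it contains the dense set above. On the intersection of these sets no exponent larger than $2/c$ is possible. ∎
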